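# Dictionary learning with inexact updates: Sharp error conditions for global convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sparse coding models are usually solved by alternating proximal steps. Bao, Ji, Quan and Shen proved that, for a semi-algebraic objective, every bounded sequence of their multi-block hybrid scheme converges to a critical point when all steps are exact. Later work on such schemes tolerates errors $\varepsilon_k$ with $\sum k^\gamma\varepsilon_k^2<\infty$ for some $\gamma>1$. In this paper we go below the exponent 1. For $C^2$ couplings and the usual step size rules, summable errors preserve convergence as soon as this series is finite for a certain problem-dependent $\gamma<1$. The iterates may then have infinite length, so the proof replaces the usual length estimate by approximate first integrals. For arbitrary step sizes we obtain finite length under a condition that includes every nonincreasing summable tolerance. Both results are sharp among weighted square-sum conditions. In particular, summability alone is not enough, even for gradient descent on a polynomial in three variables.

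**Index Terms**—dictionary learning, inexact proximal methods, non-convex optimization, convergence analysis

## 1 Introduction

In sparse coding, the columns of a data matrix $Y$ are approximated by short combinations of atoms that are themselves unknown. A standard model is

$$\min_{D,C}\ \tfrac12\|Y-DC^\top\|^2+\lambda\|C\|_0\quad\text{subject to}\quad\|D_i\|=1,\ \|C\|_\infty\le M.\tag{1}$$

### 1.1 Overview of the problem

Bao, Ji, Quan and Shen [1] solve (1) and its variants by cycling through blocks of variables, with a proximal or a linearized proximal step on each block. Their main result [1, Theorem 3.7] is *global convergence*: a bounded sequence of iterates converges as a whole to a critical point.

That theorem concerns exact steps. Errors arise when an inner solver is stopped early, when gradients are approximated, or when the data are refined while the dictionary is learned. The objective can then increase, and the iterates can be infeasible. We ask which error sizes $\varepsilon_k$ preserve global convergence.

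### 1.2 Motivations and our contributions

For the convex proximal point method, $\sum\varepsilon_k<\infty$ suffices [2]. For general semi-algebraic problems, the weakest condition we know in the literature is

$$\sum_k k^\gamma\varepsilon_k^2<\infty\quad\text{for some }\gamma>1.\tag{2}$$

Call a positive nondecreasing sequence $\omega$ a *weight*. We determine exactly which weights can replace $k^\gamma$.

1. The condition $\sum\omega_k\varepsilon_k^2<\infty$ guarantees global convergence if and only if $\sum1/\omega_k<\infty$. A nonincreasing tolerance sequence guarantees it if and only if it is summable.
2. Suppose the coupling is $C^2$ and semi-algebraic, and the step sizes are computed from the current point by a rule such as those of [1]. Then the pair $\sum\varepsilon_k<\infty$, $\sum\omega_k\varepsilon_k^2<\infty$ guarantees global convergence if and only if $k^\gamma=O(\omega_k)$ for every $\gamma<1$.

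The second statement is the main contribution. It covers sequences of infinite length, which no proof based on summing the steps can reach.

## 2 Related Work

The scheme of [1] combines proximal alternating minimization [3] with its linearized version PALM [4]. All three are analysed by deriving finite length from the Kurdyka–Łojasiewicz (KL) inequality. Later work relaxes the order of the blocks [5], [6], which is a separate question from ours.

Errors are allowed in [7] and [8] as long as a sufficient decrease inequality survives. Errors that destroy descent are treated by Sun [9], by Hu and Liu [10] for inexact PALM, and by Qiu, Ma, Li and Milzarek [11]. These are the closest results. In our setting they require $\sum_k(\sum_{j\ge k}\varepsilon_j^2)^\theta<\infty$ for some $\theta<1$, which is equivalent to (2). The same condition occurs for perturbed gradient flows [12], [13]. Appendix A refines the method of those papers, which estimates tails of squared speeds and then sums over dyadic intervals.

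Our second result draws on stratification theory. Lai and Song [14] used stratifications to prove convergence of the subgradient method with steps of order $1/k$, where the length can also be infinite. Lemma B.2 is a form of Thom's $a_f$ condition; see [15]. Lemma B.3 adapts the construction by Drusvyatskiy and Larsson [16] of functions whose gradients are tangent to given strata. We need a semi-algebraic and oblique version, because a Gauss–Seidel sweep does not move along a subgradient.

## 3 Numerical Algorithm

### 3.1 Preliminaries on non-convex analysis

We write $\partial H$ for the limiting subdifferential and call $x$ *critical* if $0\in\partial H(x)$. A *$t$-minimizer* of $g$ is a point with $g(\xi)\le\inf g+t$. We use the following published facts, in which all sets and maps are semi-algebraic.

**(S1)** [17] First-order definitions preserve semi-algebraicity, and every family of nonempty sets has a semi-algebraic selection. As $t\downarrow0$, a function of $t$ is either eventually zero or asymptotic to some $ct^q$ with $c\ne0$. Continuous maps are Hölder on compact sets. Every closed set is the zero set of a nonnegative $C^1$ function.

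**(S2)** [17] The domain and image of a map can be partitioned into finitely many $C^2$ manifolds, called strata, so that each stratum is mapped submersively onto a stratum. Every finite partition of a compact set can be refined to a Whitney stratification on whose strata a given map is $C^1$. In such a stratification the frontier of a stratum is a union of strata of lower dimension. Moreover, a limit of normal vectors to one stratum, taken at a point of another, is normal to the latter.

**(S3)** Puiseux's theorem with parameters [18]. Let $f$ be bounded on $U\times(0,1)$, with $U$ open and nonempty. There are a ball $U'\subset U$ and an integer $q\ge1$ such that $f(s,\tau^q)$, for small $\tau>0$, extends analytically to a neighbourhood of $U'\times\{0\}$.

**(S4)** [19] A proper lower semicontinuous (lsc) function $H$ has finitely many critical values. If $w(s)\in\partial H(z(s))$ on an open set, then $d(H\circ z)=\langle w,dz\rangle$ on a dense open subset, by the projection formula.

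**(S5)** [19], [4, Lemma 6] Let such an $H$ equal $\bar h$ on a compact set $K$ of critical points. There are $\theta\in(\frac12,1)$ and $C$ such that $(H(z)-\bar h)_+^\theta\le C\|w\|$ whenever $w\in\partial H(z)$, $z$ is near $K$, and $H(z)$ is near $\bar h$.

### 3.2 Problem formulation

The problem is to minimize

$$H(x)=P(x)+\sum_{i=0}^N r_i(x_i),\qquad x=(x_0,\dots,x_N)\in\mathbb R^d.\tag{3}$$

The blocks are divided into a proximal group $\Omega_1$ and a linearized group $\Omega_2$. Let $x[i,\xi]$ be $x$ with its $i$-th block replaced by $\xi$.

**Assumption 3.1.**

1. $H$ is semi-algebraic and each $r_i$ is proper and lsc.
2. $P$ is $C^1$ and $\nabla P$ is Lipschitz on bounded sets.
3. For $i\in\Omega_2$, the map $\xi\mapsto\nabla_iP(x[i,\xi])$ is $L_i(x)$-Lipschitz on an open convex set containing $\operatorname{dom}r_i$.

### 3.3 Multi-block proximal alternating iterations with errors

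The sub-problem for block $i$ has the objective $g_i(\xi;x,\mu)=r_i(\xi)+P_i(\xi;x,\mu)$, where

$$P_i(\xi;x,\mu)=\frac\mu2\|\xi-x_i\|^2+\begin{cases}P(x[i,\xi]),&i\in\Omega_1,\\ \langle\nabla_iP(x),\xi-x_i\rangle,&i\in\Omega_2.\end{cases}$$

Put $x^{k,i}=(x_0^{k+1},\dots,x_{i-1}^{k+1},x_i^k,\dots,x_N^k)$.

> **Algorithm 1** Inexact hybrid proximal alternating method
>
> **Input:** $x^0$, constants $0<a<b$, tolerances $\varepsilon_k\ge0$.
>
> For $k=0,1,\dots$ and $i=0,\dots,N$:
>
> (a) Choose $\mu_i^k\in[a,b]$, with $\mu_i^k\ge L_i(x^{k,i})+a$ if $i\in\Omega_2$.
>
> (b) Take any $x_i^{k+1}$ within distance $\varepsilon_k$ of an $\varepsilon_k^2$-minimizer of
> $$g_i(\cdot\,;x^{k,i},\mu_i^k)+\langle v_i^k,\cdot\rangle,\qquad\text{where }\|v_i^k\|\le\varepsilon_k.\tag{4}$$

We call any resulting sequence a *run*.

**Remark 3.2.** Step (b) allows simultaneous errors in the gradient, in the optimal value and in the returned point. The case $\varepsilon_k=0$ is Algorithm 1 of [1]. The uniform margin between $\mu_i^k$ and $L_i$ is also needed in the proof given there.

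**Definition 3.3.** A run is *regular* if $P$ is $C^2$ and semi-algebraic and $\mu_i^k=\mu_i(x^{k,i})$. Here the *step rules* $\mu_i:\mathbb R^d\to[a,\infty)$ are locally Lipschitz and semi-algebraic, and $\mu_i\ge L_i+a$ for $i\in\Omega_2$.

**Theorem 3.4 (Global convergence).** *Let Assumption 3.1 hold, and let $\{x^k\}$ be a run with $\|x^k\|\le R$ for all $k$.*

*(i) If $\sum\omega_k\varepsilon_k^2<\infty$ for a weight with $\sum1/\omega_k<\infty$, then the run has finite length and converges to a critical point of $H$.*

*(ii) Suppose the run is regular. There is $\gamma<1$, depending only on the problem, the groups $\Omega_1,\Omega_2$, the step rules and $R$, such that the run converges to a critical point of $H$ whenever*

$$\sum_k\varepsilon_k<\infty\qquad\text{and}\qquad\sum_kk^\gamma\varepsilon_k^2<\infty.\tag{5}$$

*Proof:* See Appendices A and B. □

Part (i) covers every positive nonincreasing summable tolerance, by taking $\omega_k=1/\varepsilon_k$. An example is $\varepsilon_k=1/(k\log^2k)$, which violates (2). Part (ii) covers every summable sequence with $\varepsilon_k=O(k^{-\gamma})$, however irregular.

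### 3.4 Applications of Algorithm 1 in sparse coding

Two schemes of [1] are instances of Algorithm 1. The plain scheme [1, (15)] solves (1), with a linearized step for $C$ and proximal steps for the atoms. The discriminative incoherent scheme [1, (23)] adds to (1) the terms

$$\tfrac\alpha2\|L-WC^\top\|^2+\tfrac\mu2\|D^\top D-I\|^2+\tfrac\tau2\|W\|^2,\qquad\alpha,\mu\ge0,\ \tau>0.$$

It takes proximal steps for $W$ and the codes, and linearized steps for the atoms.

Give the proximal steps constant parameters. For the linearized steps use the rule $\max(\rho L_i,a_0)$ of [1], where $\rho>1$, $a_0>0$, and the Lipschitz bound $L_i$ given there is evaluated at the current point.

**Corollary 3.5.** *If (5) holds for every $\gamma<1$, then every run of either scheme converges to a critical point. This includes exact steps computed from data $Y^k$ with $\|Y^k-Y\|\le\varepsilon_k$.*

*Proof:* The coupling is polynomial. The rules are locally Lipschitz and semi-algebraic, with margin at least $a_0(1-1/\rho)$. Thus the runs are regular.

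The variables $C$ and $D$ stay within a bounded distance of compact sets. If $\mu_0$ is the parameter for $W$, its strongly convex quadratic sub-problem gives $\|W^{k+1}\|\le\frac{\mu_0}{\mu_0+\tau}\|W^k\|+O(1)$. So the run is bounded, and Theorem 3.4(ii) applies. Finally, replacing $Y$ by $Y^k$ adds to each sub-problem an affine term of slope $O(\varepsilon_k)$. □

## 4 Examples

This section shows that the conditions of Theorem 3.4 are sharp.

**Theorem 4.1.** *Let $\omega$ be a weight. There are bounded runs, on problems satisfying Assumption 3.1, of each of the following kinds.*

*(a) A divergent regular run for any prescribed non-summable tolerances. If $\sum1/\omega_k=\infty$, these can be chosen with $\sum\omega_k\varepsilon_k^2<\infty$.*

*(b) If $k^\gamma=O(\omega_k)$ fails for some $\gamma<1$: a divergent regular run with $\sum\varepsilon_k<\infty$ and $\varepsilon_k\le1/\omega_k$, hence with $\sum\omega_k\varepsilon_k^2<\infty$.*

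*(c) A regular run of infinite length that satisfies (5) for every $\gamma<1$.*

*(d) A divergent run, with polynomial $P$ but freely chosen $\mu_i^k$, that satisfies (5) for every $\gamma<1$.*

*Proof:* See Appendix C. □

Parts (a) and (b), together with Theorem 3.4, prove the equivalences of Section 1.2. Part (c) shows that Theorem 3.4(ii) goes beyond finite length. Part (d) shows that its step rule hypothesis cannot be dropped.

The runs in (b) and (c) are inexact gradient descent, with a constant step, on

$$P(p,q,s)=p^{m-9}\,(q^3-3qp^6+sp^9),\qquad m\ge11\text{ odd}.\tag{6}$$

For small $p>0$ and $|s|<2$, descent increases $p$ on the surface $q=p^3$ and decreases it on $q=-p^3$. At $p\approx\rho$, errors of total size $O(\rho^3)$ suffice to complete a loop through both surfaces. During that loop $s$ drifts by the much larger amount $\Theta(\rho^2)$.

## 5 Summary and Future Work

We extended the global convergence theorem of [1] to inexact steps and identified the weighted error conditions under which it holds. Three questions remain. Our proof gives no explicit $\gamma$ for model (1). We have not characterized the individual non-monotone tolerance sequences that guarantee convergence. Finally, the coefficient re-update of [1, Algorithm 2] is not a step of Algorithm 1 and is not covered.

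## References

[1] C. Bao, H. Ji, Y. Quan and Z. Shen, "Dictionary learning for sparse coding: Algorithms and convergence analysis," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2016.

[2] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, 1976.

[3] H. Attouch, J. Bolte, P. Redont and A. Soubeyran, "Proximal alternating minimization and projection methods for nonconvex problems," *Math. Oper. Res.*, 2010.

[4] J. Bolte, S. Sabach and M. Teboulle, "Proximal alternating linearized minimization for nonconvex and nonsmooth problems," *Math. Program.*, 2014.

[5] Y. Xu and W. Yin, "A globally convergent algorithm for nonconvex optimization based on block coordinate update," arXiv:1410.1386.

[6] "Randomized block and parallel proximal linearization without mandatory sweeps," arXiv:2612.27491, 2026.

[7] H. Attouch, J. Bolte and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems," *Math. Program.*, 2013.

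[8] P. Frankel, G. Garrigos and J. Peypouquet, "Splitting methods with variable metric for Kurdyka–Łojasiewicz functions and general convergence rates," *J. Optim. Theory Appl.*, 2015.

[9] T. Sun, "Sequence convergence of inexact nonconvex and nonsmooth algorithms with more realistic assumptions," *Numer. Funct. Anal. Optim.*, 2021.

[10] Y. Hu and X. Liu, "The convergence properties of infeasible inexact proximal alternating linearized minimization," *Sci. China Math.*, 2023.

[11] J. Qiu, B. Ma, X. Li and A. Milzarek, "A KL-based analysis framework with applications to non-descent optimization methods," preprint, 2024.

[12] S.-Z. Huang and P. Takáč, "Convergence in gradient-like systems which are asymptotically autonomous and analytic," *Nonlinear Anal.*, 2001.

[13] R. Chill and M. A. Jendoubi, "Convergence to steady states in asymptotically autonomous semilinear evolution equations," *Nonlinear Anal.*, 2003.

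[14] L. Lai and M. Song, "On the diameter of subgradient sequences in o-minimal structures," preprint, 2025.

[15] Ta Lê Loi, "Verdier and strict Thom stratifications in o-minimal structures," *Illinois J. Math.*, 1998.

[16] D. Drusvyatskiy and M. Larsson, "Approximating functions on stratified sets," *Trans. Amer. Math. Soc.*, 2015.

[17] L. van den Dries and C. Miller, "Geometric categories and o-minimal structures," *Duke Math. J.*, 1996.

[18] W. Pawłucki, "Le théorème de Puiseux pour une application sous-analytique," *Bull. Polish Acad. Sci. Math.*, 1984.

[19] J. Bolte, A. Daniilidis, A. Lewis and M. Shiota, "Clarke subgradients of stratifiable functions," *SIAM J. Optim.*, 2007.

[20] I. Ekeland, "On the variational principle," *J. Math. Anal. Appl.*, 1974.

## Appendix A: Proof of Theorem 3.4(i)

The two lemmas below need only boundedness and $\sum\varepsilon_k^2<\infty$, so they serve both parts of the theorem. Positive constants $c,C$ may depend on the run.

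We first replace the iterates by nearby points that carry subgradients. By Ekeland's principle [20], within distance $\varepsilon_k$ of an $\varepsilon_k^2$-minimizer of (4) there is another one, $z_i^{k+1}$, at which (4) has a subgradient of norm at most $\varepsilon_k$. Thus $\|z_i^{k+1}-x_i^{k+1}\|\le2\varepsilon_k$. For $k\ge1$ put

$$\Delta^k=z^{k+1}-z^k,\qquad e_k=\varepsilon_k+\varepsilon_{k-1},\qquad u_k=\|\Delta^k\|+e_k.$$

Define $z^{k,i}$ in the same way as $x^{k,i}$, with $z^{k,N+1}=z^{k+1}$. Then $x^{k,i}-z^{k,i}=O(e_k)$.

Since $\partial H=\nabla P+\prod_i\partial r_i$, there is $w^{k+1}\in\partial H(z^{k+1})$ with

$$w_i^{k+1}=\nabla_iP(z^{k+1})-\nabla P_i(z_i^{k+1};x^{k,i},\mu_i^k)+O(\varepsilon_k).\tag{7}$$

In particular $\|w^{k+1}\|\le Cu_k$.

**Lemma A.1.** *We have*

$$H(z^{k+1})\le H(z^k)-cu_k^2+Ce_k^2.\tag{8}$$

*Moreover, $H(z^k)$ has a finite limit $\bar h$, $\sum u_k^2<\infty$, and every cluster point of $\{z^k\}$ is critical with value $\bar h$.*

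*Proof:* Compare $z_i^{k+1}$ with $z_i^k$ in (4). The increment of $g_i$ is at most $\varepsilon_k^2+\varepsilon_k\|\Delta_i^k\|$. The increment of its proximal term is $\frac12\mu_i^k\|\Delta_i^k\|^2+O(e_k\|\Delta_i^k\|)$. Since $\nabla P$ is Lipschitz on bounded sets,

$$P(x^{k,i}[i,z_i^{k+1}])-P(x^{k,i}[i,z_i^k])=P(z^{k,i+1})-P(z^{k,i})+O(e_k\|\Delta_i^k\|).$$

For $i\in\Omega_2$, the descent lemma bounds the left side by

$$\langle\nabla_iP(x^{k,i}),\Delta_i^k\rangle+\tfrac12L_i(x^{k,i})\|\Delta_i^k\|^2+Ce_k\|\Delta_i^k\|.$$

In both groups, therefore,

$$H(z^{k,i+1})\le H(z^{k,i})-\tfrac a2\|\Delta_i^k\|^2+Ce_k\|\Delta_i^k\|+\varepsilon_k^2.$$

Summation over $i$ and Young's inequality give (8). Being lsc, $H$ is bounded below on bounded sets. Hence $H(z^k)$ converges and $\sum u_k^2<\infty$.

Let $z^{k_j}\to\bar x$. Lower semicontinuity gives $\bar x\in\operatorname{dom}H$. Comparison with $\bar x_i$ in (4) gives $\limsup r_i(z_i^{k_j})\le r_i(\bar x_i)$, so $H(\bar x)=\bar h$. As $w^{k_j}\to0$, the point $\bar x$ is critical. □

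Let $U_n=\sum_{k\ge n}u_k^2$ and $E_n=\sum_{k\ge n}e_k^2$.

**Lemma A.2.** *There is $\beta>1$ such that, for all large $n$,*

$$U_{2n}\le\tfrac18U_n+Cn^{-\beta}+CE_n.\tag{9}$$

*Proof:* Sum (8) from $k+1$ onwards and apply (S5) on the cluster set. For large $k$,

$$cU_{k+1}\le H(z^{k+1})-\bar h+CE_{k+1}\le Cu_k^{1/\theta}+CE_{k+1}.$$

Some $k\in[n,2n)$ has $u_k^2\le U_n/n$. Hence $U_{2n}\le C(U_n/n)^{1/(2\theta)}+CE_n$. Young's inequality gives (9) with $\beta=1/(2\theta-1)$. □

To prove part (i), put $\ell_j=(2^jU_{2^j})^{1/2}$. By Cauchy–Schwarz, $\ell_j\ge\sum_{2^j\le k<2^{j+1}}u_k$. By (9), for large $j$,

$$\ell_{j+1}\le\tfrac12\ell_j+C2^{-j(\beta-1)/2}+C(2^jE_{2^j})^{1/2}.$$

Let $b_l=\sum_{2^l\le k<2^{l+1}}\varepsilon_k^2$. Since $E_{2^j}\le4\sum_{l\ge j-1}b_l$,

$$\sum_{j\ge1}(2^jE_{2^j})^{1/2}\le C\sum_l(2^lb_l)^{1/2}\le C\Big(\sum_l\frac{2^l}{\omega_{2^l}}\Big)^{1/2}\Big(\sum_l\omega_{2^l}b_l\Big)^{1/2}.$$

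The first factor is finite by Cauchy condensation, and the second by hypothesis. So $\sum\ell_j<\infty$ and $\sum u_k<\infty$. As $\|x^{k+1}-x^k\|\le Cu_k$, the run has finite length. Its limit is critical by Lemma A.1. □

## Appendix B: Proof of Theorem 3.4(ii)

We construct a map $\Phi$ that changes by only $O(e_k+u_k^{1+\eta})$ per sweep and has finite fibres on the set of possible cluster points.

**The sweep to first order.** Define a block upper triangular matrix $B(x)$ by

$$B_{ij}=-\nabla^2_{ij}P\quad(j>i),\qquad B_{ii}=\begin{cases}\mu_iI,&i\in\Omega_1,\\ \mu_iI-\nabla^2_{ii}P,&i\in\Omega_2.\end{cases}$$

It is continuous and semi-algebraic. On the closure of $\operatorname{dom}H$ we have $B_{ii}\succeq aI$, so $B^{-1}$ is continuous there. By (S1), $\nabla^2P$ is $\kappa$-Hölder on a sufficiently large ball, for some $\kappa\in(0,1]$ determined by $P$ and $R$. Taylor expansion of (7) gives

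$$w^{k+1}=-B(z^{k+1})\Delta^k+O(e_k+u_k^{1+\kappa}).\tag{10}$$

**Approximate fixed points.** For $0<t\le1$, let $G_t$ consist of the pairs $(z,w)$ with $\|z\|\le R+1$, $w\in\partial H(z)$, $\|w\|\le t$, and

$$g_i(z_i;z,\mu_i(z))\le g_i(\xi;z,\mu_i(z))+t\quad\text{for all }i\text{ and all }\|\xi\|\le R+1.\tag{11}$$

Since $H$ and $P$ are semi-algebraic, so are the $r_i$ and the family $G_t$. Comparison with one fixed feasible point shows that $H(z)$ is bounded on $G_1$.

We have $x^{k,i}-z^{k+1}=O(u_k)$, and $P_i(\xi;x,\mu_i(x))$ is Lipschitz on bounded sets. Hence, for large $k$,

$$(z^{k+1},w^{k+1})\in G_t\quad\text{whenever }t\in(0,1]\text{ and }t\ge Cu_k.\tag{12}$$

Let $\Lambda$ be the set of limits of $(z,w/t)$ along sequences with $t\to0$ and $(z,w)\in G_t$. Let $Z$ be its projection to the first factor. Both sets are compact and semi-algebraic. By (12), $Z$ contains every cluster point of the run.

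**Lemma B.1.** *If $v$ is tangent at $x$ to a $C^1$ manifold contained in $Z$, then $\langle B(x)v,v\rangle\ge\frac a2\|v\|^2$.*

*Proof:* Let $z\to x\in Z$ as in the definition of $\Lambda$. Lower semicontinuity and (11) with $\xi=x_i$ give $r_i(z_i)\to r_i(x_i)<\infty$. Hence $x$ is critical and satisfies (11) with $t=0$. The same comparison shows that $H$ is continuous on $Z$. By (S4), $H$ is locally constant on $Z$.

Take $y\in Z$ near $x$ and put $v=y-x$. Sum (11) at $x$, with $t=0$ and $\xi=y_i$:

$$0\le\sum_i\big(r_i(y_i)-r_i(x_i)\big)+\langle\nabla P(x),v\rangle+\tfrac12\sum_i\mu_i\|v_i\|^2+\tfrac12\sum_{i\in\Omega_1}\langle\nabla^2_{ii}P\,v_i,v_i\rangle+o(\|v\|^2).$$

Since $H(y)=H(x)$, the first two terms add up to $-\frac12\langle\nabla^2P(x)v,v\rangle+o(\|v\|^2)$. The inequality becomes

$$\langle B(x)v,v\rangle\ge\tfrac12\sum_i\langle B_{ii}(x)v_i,v_i\rangle+o(\|v\|^2).$$

Let $y\to x$ along the manifold. □

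**Lemma B.2.** *$Z$ has a semi-algebraic Whitney stratification, with $B$ of class $C^1$ on each stratum, such that $v$ is normal to the stratum through $x$ for every $(x,v)\in\Lambda$.*

*Proof:* Stratify the projection $\Lambda\to Z$ by (S2). It suffices to show $\langle v,dx\rangle=0$ on each stratum of $\Lambda$. Normality then follows from submersivity, and it survives refinement of the strata of $Z$.

Let $s\mapsto(x(s),v(s))$, $s\in U$, be a semi-algebraic chart of a stratum of positive dimension. By (S1), select $(z,w,t)$ as a semi-algebraic function of $(s,\tau)\in U\times(0,1)$ with

$$(z,w)\in G_t,\qquad\|z-x(s)\|+\|w/t-v(s)\|+t<\tau.$$

The maps $z$, $w/t$, $t$ and $h=H(z)$ are bounded. By (S3), after shrinking $U$ and replacing $\tau$ by a power, they are analytic across $\tau=0$. Write $t=t_l(s)\tau^l+O(\tau^{l+1})$, where $l\ge1$ and $t_l\not\equiv0$. Then $w=t_l(s)v(s)\tau^l+O(\tau^{l+1})$.

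By (S4) and analyticity, $dh=\langle w,dz\rangle$. Thus $\partial_\tau h=O(\tau^l)$, so the coefficient of $\tau^l$ in $h$ vanishes identically. The coefficient of $\tau^l$ in $\partial_sh$ therefore vanishes too, and it equals $t_l(s)\langle v(s),\partial_sx(s)\rangle$.

So $\langle v,dx\rangle=0$ somewhere in $U$. As $U$ was arbitrary, this holds on a dense set, and by continuity on the whole stratum. □

For $x\in Z$, let $T_x$ and $N_x$ be the tangent and normal spaces of its stratum. Call a $C^1$ map $g$ *adapted at $x$* if $Dg(x)$ vanishes on $B(x)^{-1}N_x$.

**Lemma B.3.** *There is a $C^1$ semi-algebraic map $\Phi$ on $\mathbb R^d$ that is adapted at every point of $Z$ and has finite fibres on $Z$.*

*Proof:* List the strata $\mathcal M_1,\dots,\mathcal M_J$ by nondecreasing dimension. The set $F_j=\bigcup_{l<j}\mathcal M_l$ is closed and contains the frontier of $\mathcal M_j$. Let $\psi_j\ge0$ be $C^1$ and semi-algebraic with zero set $F_j$.

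*Claim.* A $C^1$ semi-algebraic map $g$ adapted on $F_j$ can be changed into one adapted on $F_{j+1}$, without changing its values on $F_{j+1}$.

Granting the claim, start from $\psi_j(x)^2(1,x)$. Its derivative vanishes on $F_j$, and it is injective on $\mathcal M_j$. Applying the claim for $j,\dots,J$ gives a map $\Phi_j$ that is adapted on $Z$ and injective on $\mathcal M_j$. Then $\Phi=(\Phi_1,\dots,\Phi_J)$ proves the lemma. We now prove the claim, dropping the index $j$.

*Step 1: a local correction.* Suppose $\xi=\xi'+B(p)^{-1}\nu$ with $p\in\mathcal M$, $\xi'\in T_p$ and $\nu\in N_p$. By Lemma B.1,

$$\langle B\xi,\xi'\rangle=\langle B\xi',\xi'\rangle\ge\tfrac a2\|\xi'\|^2.$$

Hence $T_p$ and $B(p)^{-1}N_p$ are complementary. The projection $Q(p)$ onto the latter along the former is uniformly bounded, $C^1$ and semi-algebraic on $\mathcal M$.

Let $\pi$ be the nearest-point projection onto $\mathcal M$. Near $\mathcal M$ define

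$$\Pi(x)=\pi\big(\pi x+(I-Q(\pi x))(x-\pi x)\big),\qquad f=g-g\circ\Pi.$$

Choose an open semi-algebraic neighbourhood $\mathcal O$ of $\mathcal M$, disjoint from $F$, on which $\pi$ and $f$ are $C^1$ and $\|D\pi\|<2$. For $p\in\mathcal M$ we have $\Pi(p)=p$ and $D\Pi(p)=I-Q(p)$. So $g\circ\Pi$ is adapted on $\mathcal M$, and

$$f(p)=0,\qquad Df(p)=Dg(p)Q(p).$$

If $p\to\bar x\in F$, then (S2) shows that every limit of $Q(p)$ has range in $B(\bar x)^{-1}N_{\bar x}$. Since $g$ is adapted at $\bar x$, it follows that $Df(p)\to0$.

*Step 2: a thin tube.* For $p\in\mathcal M$, let $\varrho(p)$ be the supremum of the radii at most 1 for which the open ball about $p$ lies in $\mathcal O$ and satisfies $\|Df-Df(p)\|\le\psi(p)$. This function is semi-algebraic and locally bounded away from zero.

The set $\mathcal M\cap\{\psi\ge t\}$ is compact for $t>0$, so the infimum of $\varrho$ on it is a positive semi-algebraic function of $t$. By (S1), there are $c>0$ and an integer $K\ge1$ with $\delta:=c\psi^K\le\varrho/2$ on $\mathcal M$.

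Let $\mathcal A=\{x\in\mathcal O:\|x-\pi x\|\le\delta(\pi x)\}$. Suppose $x\to\bar x$ within $\mathcal A$ and $\pi x\to\bar p$. If $\bar p\in\mathcal M$, then $\bar x\in\mathcal O$. Otherwise $\bar p\in F$, so $\delta(\pi x)\to0$ and $\bar x=\bar p$. Thus $\overline{\mathcal A}\subset\mathcal O\cup F$, and $\pi x\to\bar x$ whenever $\bar x\in F$.

*Step 3: cutting off.* Take a piecewise polynomial $C^1$ function $\chi$ equal to 1 on $[0,\frac12]$ and to 0 on $[1,\infty)$. Put

$$\hat f(x)=\chi\big(\|x-\pi x\|^2/\delta(\pi x)^2\big)f(x)\ \text{ on }\mathcal O,\qquad\hat f=0\ \text{ elsewhere}.$$

This map is semi-algebraic, and it is $C^1$ off $F$ by Step 2.

For $x\in\mathcal A$ put $p=\pi x$ and $\zeta=\|Df(p)\|+\psi(p)$. Then $\|Df(x)\|\le\zeta$ and $\|f(x)\|\le\zeta\delta(p)$, while the cutoff factor has gradient $O(1/\delta(p))$. Hence $\|D\hat f(x)\|\le C\zeta$. By Steps 1 and 2, both $\hat f$ and $D\hat f$ tend to zero at $F$. The mean value theorem now shows that $\hat f$ is $C^1$ everywhere, with $D\hat f=0$ on $F$.

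The map $g-\hat f$ agrees with $g$ to first order on $F$ and equals $g\circ\Pi$ near $\mathcal M$. This proves the claim. □

**Completion of the proof.** By Lemmas B.2 and B.3, $D\Phi(x)B(x)^{-1}v=0$ for all $(x,v)\in\Lambda$. By compactness, the semi-algebraic function

$$t\mapsto\sup\big\{\|D\Phi(z)B(z)^{-1}w\|/t:\ (z,w)\in G_t\big\}$$

tends to zero as $t\downarrow0$. By (S1) it is $O(t^\eta)$ for some $\eta>0$. Decrease $\eta$ so that $\eta<\kappa$ and $D\Phi$ is $\eta$-Hölder on the ball of radius $R+1$. The number $\eta$ depends only on the data listed in the theorem. Set $\gamma=1-\eta$.

By (10) and (12), for large $k$,

$$\|\Phi(z^{k+1})-\Phi(z^k)\|\le\|D\Phi(z^{k+1})\Delta^k\|+Cu_k^{1+\eta}\le C\big(e_k+u_k^{1+\eta}\big).\tag{13}$$

Under (5) we have $E_n=O(n^{-\gamma})$, and (9) then gives $U_{2^j}=O(2^{-j\gamma})$. By Hölder's inequality,

$$\sum_{2^j\le k<2^{j+1}}u_k^{1+\eta}\le2^{j(1-\eta)/2}\,U_{2^j}^{(1+\eta)/2}=O\big(2^{-j\eta(1-\eta)/2}\big).$$

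The right side of (13) is therefore summable, and $\Phi(z^k)$ converges.

It follows that the cluster set of $\{z^k\}$ lies in one fibre of $\Phi|_Z$, so it is finite. It is also connected, because $\{z^k\}$ is bounded and $\Delta^k\to0$. Hence it is a single point, which is critical by Lemma A.1. Since $x^k-z^k\to0$, the run converges to that point. □

## Appendix C: Proof of Theorem 4.1

**Part (a).** Let $P=0$ and let $r_0$ be the indicator of $[0,1]$. An exact step fixes every feasible point. Non-summable tolerances therefore allow the run to travel between 0 and 1 forever.

If $S_k=\sum_{j\le k}1/\omega_j\to\infty$, take $\varepsilon_k=1/(\omega_kS_k)$. The Abel–Dini theorem gives $\sum\varepsilon_k=\infty$ and $\sum\omega_k\varepsilon_k^2<\infty$.

**The basic loop.** Take $P$ from (6), one linearized block, the indicator of $[-2,2]^3$ as $r_0$, and a sufficiently large constant $\mu$. All gradient steps below stay in the cube. Each sequence we construct is thus a regular run with

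$$\varepsilon_k=\|x^{k+1}-x^k+\nabla P(x^k)/\mu\|.$$

At a point with $q=\sigma p^3$,

$$\partial_pP=p^{m-1}\big[(m-9)\sigma^3-3(m-3)\sigma+ms\big],\qquad\partial_qP=3p^{m-3}(\sigma^2-1),\qquad\partial_sP=p^m.$$

For $\sigma=\pm1$, the bracket equals $m(s\mp2)$ and $\partial_qP=0$.

Update $p$ and $s$ by exact gradient steps, and set $q=\sigma p^3$ with a prescribed $\sigma\in[-1,1]$. For small $\rho$, a *loop of size $\rho$* starts with $\sigma=1$ and $p\in[\rho/2,3\rho/2]$, and has four phases.

1. Keep $\sigma=1$ until $p\ge2\rho$.
2. Move $\sigma$ to $-1$ in $\lceil\rho^{6-m}\rceil$ equal increments.
3. Keep $\sigma=-1$ until $p\le\rho$.
4. Move $\sigma$ to $1$ in $\lceil\rho^{6-m}\rceil$ equal increments.

Suppose $|s|\le\frac32$ throughout. In phases 1 and 3, $p$ moves by $\Theta(\rho^{m-1})$ per step. These phases last $\Theta(\rho^{2-m})$ steps, each with error $O(\rho^{m+1})$. In phases 2 and 4, $p$ moves by $O(\rho^5)$ in total, and each error is $O(\rho^{m-3})$.

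So $p$ stays in $[\rho/2,3\rho]$ and ends at $\rho+O(\rho^5)$. The loop takes $\Theta(\rho^{2-m})$ steps, has length at least $\rho$, and lowers $s$ by $\Theta(\rho^2)$. Over one loop,

$$\max\varepsilon_k=O(\rho^{m-3}),\qquad\sum\varepsilon_k=O(\rho^3),\qquad\sum\varepsilon_k^2=O(\rho^m).\tag{14}$$

**Part (b).** By hypothesis, there is $\gamma\in(0,1)$ with $\omega_K\le K^\gamma$ for infinitely many $K$. Choose $m$ with $1-3/m>\gamma$.

A *stage of size $\rho$* starts at $(\rho,\rho^3,1)$ and repeats loops of size $\rho$ until one ends with $s\le-1$. This takes $O(\rho^{-2})$ loops. The stage then moves along a segment, in $\lceil\rho^{4-m}\rceil$ equal steps, to $(-\rho',\rho'^3,-1)$, where $\rho'\le\rho/2$ is the size of the next stage.

The segment has length $O(\rho)$. On it $p=O(\rho)$ and $q=O(\rho^3)$, so $\nabla P=O(\rho^{m-3})$. A stage therefore has at most $A\rho^{-m}$ steps, for a constant $A$. Its errors are $O(\rho^{m-3})$ and sum to $O(\rho)$. Since $P(-p,q,-s)=P(p,q,s)$, the next stage can be performed in mirror image, which returns $s$ to 1.

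Choose indices $K_n$ with $K_1$ large, $K_{n+1}\ge2^mK_n$ and $\omega_{K_n}\le K_n^\gamma$. Give stage $n$ the size $\rho_n=(2A/K_n)^{1/m}$. It has at most $K_n/2$ steps, so it ends by time $K_n$. During it,

$$\varepsilon_k\le CK_n^{-(1-3/m)}\le K_n^{-\gamma}\le1/\omega_k.$$

Also $\sum\varepsilon_k\le C\sum\rho_n<\infty$. The coordinate $s$ takes both values $1$ and $-1$ infinitely often, so the run diverges.

**Part (c).** Start at $(n_0^{-1},n_0^{-3},0)$ with $n_0$ large, and perform one loop of size $1/n$ for each $n\ge n_0$. The total drift of $s$ is $O(1/n_0)$, and the length is at least $\sum1/n=\infty$. Loop $n$ ends by time $O(n^{m-1})$. By (14), $\sum\varepsilon_k<\infty$ and, for every $\gamma\in(0,1)$,

$$\sum_kk^\gamma\varepsilon_k^2\le C\sum_nn^{\gamma(m-1)-m}<\infty.$$

**Part (d).** Use the polynomial $P(p_1+p_2,q,0)$, with three linearized scalar blocks $p_1,p_2,q$, each restricted to $[-2,2]$. Start with $p_1=p_2$ and perform the loops of part (c) for $p=p_1+p_2$. Update $p_1,p_2$ exactly, with parameters $(\mu,2\mu)$ or $(2\mu,\mu)$. Give $q$ the parameter $\mu$ and prescribe it as before.

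Within a sweep of phase 1 or 3, the ratio $q/p^3$ differs from $\pm1$ by $O(\rho^{m-2})$. So $\partial_pP$ changes only by a factor $1+o(1)$, and $\partial_qP=O(\rho^{2m-5})=O(\rho^{m+1})$. The loop durations and (14) are unchanged, and (5) holds for every $\gamma<1$.

In these two phases, the increment of $p_1-p_2$ is $\pm\frac13+o(1)$ times that of $p$, and the choice of parameters determines the sign. The other phases contribute $O(\rho^5)$. Loop $n$ can therefore shift $p_1-p_2$ by $\Theta(1/n)$ in either direction. Reverse the direction after each loop that carries $p_1-p_2$ above $1$ or below $-1$. Since $\sum1/n=\infty$, this happens infinitely often, and the run is bounded and divergent. □
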